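# LinFDR: Optimal Covariate-Adaptive Multiple Testing in Nearly Linear Time, and the Thresholds That Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariate-adaptive multiple testing looks for the p-value threshold, a function of the covariates, that yields the most discoveries at a given false discovery rate (FDR). Current methods approach this problem by binning the covariates, fitting a model for the alternatives, or running a local search. We determine when it can be solved efficiently. We introduce `LinFDR`, which controls the FDR in finite samples and competes with every threshold that is a linear combination of $d$ arbitrary features. It makes a $1-\varepsilon$ fraction of the discoveries of the best such threshold at level $(1-\varepsilon)\alpha$, as soon as that threshold makes $\tilde O(d/\varepsilon^2)$ discoveries. It needs only independent p-values with nonincreasing densities, and its running time is nearly linear in the number of hypotheses. No procedure, however slow, improves on $d/\varepsilon^2$. In contrast, under the sparse learning-parity-with-noise assumption, no polynomial-time procedure can compete with the exponential thresholds of `AdaFDR`, even when a single exponential term gives the Bayes rule. Under the same assumption, a continuous link function is tractable if and only if it is a polynomial.

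## Introduction

Large testing problems usually come with side information. In an eQTL study, each variant-gene pair has a p-value, and also a genomic distance, an allele frequency and many functional annotations. A threshold that varies with these covariates can find many more associations than the constant threshold of the Benjamini-Hochberg procedure [2].

Zhang, Xia and Zou [1] pose this as an optimization problem over a class $\mathscr T$ of thresholds:

$$\underset{t\in\mathscr T}{\text{maximize}}\ \ \mathrm D(t)\qquad s.t.\qquad \widehat{\mathrm{FD}}(t)\le\alpha\,\mathrm D(t).\tag{1}$$

Here $\mathrm D(t)$ counts the p-values below the threshold, and the mirror estimate $\widehat{\mathrm{FD}}(t)$ counts those above one minus the threshold. Their method `AdaFDR` uses thresholds made of a log-linear slope and Gaussian bumps, fitted by EM and gradient descent. Its error guarantee holds whatever the optimizer returns, but its power depends on how well (1) is solved. The objective is a sum of step functions, and nothing is proved about the quality of the solution.

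In this paper we ask whether a procedure can be provably fast and provably powerful when there are many covariates. The answer depends sharply on how the threshold is parameterized.

**Overview.** For thresholds that are linear in any chosen features, `LinFDR` nearly attains the population value of (1) in nearly linear time, with finite-sample FDR control (Theorem 1). The number of discoveries it requires is optimal up to logarithmic factors (Theorem 2). Under a standard average-case hardness assumption, the problem becomes intractable if the linear form is passed through any continuous non-polynomial link, or if the p-value densities need not be monotone (Theorem 3).

**Related works.** IHW [3, 4], AdaPT [5], SABHA [6], NeuralFDR [7] and the recent SERA [8] learn from covariates while controlling false discoveries. Their finite-sample guarantees concern validity. Optimal power is known for given alternative distributions [9], asymptotically for finitely many groups [10], and asymptotically in ordered mixture models [11]. Marandon et al. [12] prove finite-sample power bounds over VC classes in novelty detection, assuming that the empirical optimization problem is solved.

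The closest work is IHW. Ignatiadis et al. [3, 4] observed that the population problem is convex when the p-value distribution functions are concave; see also [13]. They solve it after estimating the conditional distribution functions, which requires bins, smoothing or a parametric model. `LinFDR` never estimates these functions, and each hypothesis may have its own. We know of no earlier polynomial-time procedure that competes with a general linear class without a model, and no earlier hardness result for (1).

Several of our tools are borrowed. We take hypothesis splitting from [1, 3, 7], the mirror estimate from [5, 14], and a type of exponential inequality from [15]. Smoothing along a segment toward a reference point comes from bandit convex optimization [16]. Our mirror map is a variant of the hypentropy [17], and Lemma 3 adapts the Lewis weight iteration [18]. The hardness proofs follow the strategy of embedding random parity constraints in a learning problem [19, 20].

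## Results

### Linear thresholds can be optimized at the statistical limit

The user chooses any $d$ features of the covariates, such as overlapping annotations, spline bases or interactions. `LinFDR` competes with all their linear combinations that take values in $[0,1/2]$. The best of these need not be the Bayes rule, and there is no condition on the covariates, the coefficients or the smoothness of the alternatives.

When the null proportion is bounded below, the requirement is about $d/(\alpha\varepsilon^2)$ *discoveries*. The number $N$ of hypotheses enters only through logarithms, so very sparse problems are covered. Our lower bound shows that exhaustive search could not do substantially better.

### Exponential thresholds cannot be optimized

For the slope $\exp(\mathbf a^T\mathbf x+b)$, we construct instances in which $N$ is an arbitrarily large power of the covariate dimension. The Bayes rule is log-linear and makes order $N$ discoveries. Yet every polynomial-time procedure that controls the FDR makes *no* discovery with probability at least $1-2\alpha$. The same holds for a single Gaussian bump. This applies to all procedures, whatever thresholds they use internally.

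### The boundary between the two cases

| Thresholds | p-value densities | Polynomial-time procedures |
|---|---|---|
| Linear in $d$ features | nonincreasing | succeed once there are $\tilde O(d/\varepsilon^2)$ discoveries |
| Polynomial link | nonincreasing | succeed, by expanding into monomials |
| Any other continuous link | nonincreasing | can fail with order $N$ discoveries available |
| Linear | unrestricted | can fail with order $N$ discoveries available |

The last two rows are conditional on the hardness assumption stated in Methods.

## Discussion

An exponential link is a convenient way to keep a threshold positive. Our results show that this convenience has a computational price, which is avoided by using linear features and imposing positivity as a constraint. Bounded slopes and bumps remain tractable when each involves only a few covariates (Corollary 1).

There are several limitations. Theorem 3 concerns constructed instances, and does not say that `AdaFDR` performs poorly on real data. The constants and the powers of $d$, $1/\varepsilon$ and $\log N$ in our running time are large, as is the constant in the required number of discoveries. We report no experiments. The power guarantee assumes independence, so it does not cover linkage disequilibrium. Finally, the dependence on $\alpha$ is shown to be optimal only when the quantity $\kappa$ in Theorem 1 is bounded.

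## Methods

### Definitions and notations

Hypothesis $i\in[N]$ has a p-value $P_i$, a covariate $\mathbf x_i\in\mathbb R^p$, and a label $h_i$ that is $0$ for a null. We take $N$ even and condition on the covariates, so a threshold is a vector $t\in[0,1/2]^N$. Let

$$\mathrm D(t)=\sum_i\mathbb I_{\{P_i\le t_i\}},\qquad \mathrm{FD}(t)=\sum_{i:h_i=0}\mathbb I_{\{P_i\le t_i\}},\qquad\widehat{\mathrm{FD}}(t)=\sum_i\mathbb I_{\{P_i>1-t_i\}}.$$

The false discovery proportion is $\mathrm{FDP}=\mathrm{FD}/(\mathrm D\vee1)$, and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. We use one assumption for validity and one for power.

- **(A1)** Given the labels and the alternative p-values, the null p-values are independent and satisfy $\mathbb P(P_i\le y)\le y$.
- **(A2)** The $P_i$ are independent, and each has a nonincreasing density $f_i$ on $(0,1)$.

In a *two-groups model*, the triples $(\mathbf x_i,h_i,P_i)$ are i.i.d. and null p-values are uniform given the covariate. We call the model *monotone* if the alternative density given the covariate is nonincreasing. Both assumptions then hold.

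Let $F_i$ be the distribution function of $P_i$, and let $M_i(y)=1-F_i(1-y)$. Put $\bar D(t)=\sum_iF_i(t_i)$ and $\bar M(t)=\sum_iM_i(t_i)$. The population value of (1) is

$$\mathrm{OPT}(\mathscr T,\alpha)=\sup\{\bar D(t):t\in\mathscr T,\ \bar M(t)\le\alpha\bar D(t)\}.$$

Under (A2), $F_i$ is concave, $M_i$ is convex, and

$$M_i(y)\le y\le F_i(y),\qquad f_i(y)\le1/y.\tag{2}$$

The features span a $d$-dimensional subspace $V\subseteq\mathbb R^N$, which we assume contains the constants. The linear class is $\mathscr T_V=V\cap[0,1/2]^N$. Throughout, running time counts arithmetic operations and evaluations of elementary functions.

### Multiple testing via `LinFDR`

Fix $\alpha,\varepsilon,\delta\in(0,1/2]$ and a sufficiently large absolute constant $H\ge2000$. Set

$$A=2/\alpha,\qquad L=\log(1+N),\qquad \ell=\Big\lceil H\log\frac N{\alpha\varepsilon\delta}\Big\rceil .$$

The procedure tries several budgets $B$ for $\|t\|_1$ and several accuracies $\gamma$. A pair $(B,\gamma)$ of integer powers of two is *admissible* if

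$$1\le B\le N,\qquad \frac{\alpha\varepsilon}{2H}\le\gamma\le1,\qquad\gamma^2B\ge4H^2d\ell^4.\tag{3}$$

**Algorithm 1** `LinFDR`

1. Draw a uniformly random ordering $i_1,\dots,i_N$. Its first half is the training set and its second half is the testing set.
2. For each admissible $(B,\gamma)$, run Algorithm 2 for every $\mu\in\{0,\gamma A,2\gamma A,\dots,A\}$. Let $\mathscr L_{B,\gamma}$ consist of $0$ and all candidates recorded in these runs.
3. Let $\mathscr L$ consist of all $\lambda t+(1-\lambda)t'$ with $t,t'\in\mathscr L_{B,\gamma}$ and $\lambda\in\{0,\gamma,\dots,1\}$, over all admissible pairs.
4. Among the $t\in\mathscr L$ that satisfy
$$\widehat{\mathrm{FD}}_{\rm test}(t)+8\ell/\varepsilon\le(1-\varepsilon/2)\,\alpha\,\mathrm D_{\rm test}(t),\tag{4}$$
take one with the largest $\mathrm D_{\rm test}(t)$ and apply it to the testing set. If there is none, reject nothing.
5. Repeat steps 2–4 with the ordering reversed, and report both sets of discoveries.

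### Optimization

One run aims to maximize the Lagrangian $\bar D-\mu\bar M$. Smoothing the step functions with a fixed relative bandwidth $\varepsilon$ would multiply the gradient variance by $1/\varepsilon$. Moreover, the variance involves the densities $f_i$, which are unknown and unbounded. Three devices deal with these problems.

- **Smoothing toward a center.** We keep a center $c$ and an iterate $s$, and smooth over the whole segment between them. By concavity, this gives up at most half of the possible improvement over $c$. We then move the center and repeat.
- **A matching geometry.** The bandwidth for hypothesis $j$ is now about $|s_j-c_j|$. We use a mirror map whose curvature is the reciprocal of this bandwidth.
- **A bonus that pays for the variance.** Each threshold is raised by an amount determined by its leverage. Where a large density makes the gradient noisy, the bonus gains enough discoveries to cancel the variance term.

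Set

$$\beta=\frac{\gamma B}{HLd},\qquad\eta=\frac\beta{12A},\qquad n=\Big\lceil\frac{HNL}{\beta\gamma}\Big\rceil,\qquad\mathscr K=\{s\in\mathscr T_V:\|s\|_1\le B\}.$$

By (3), $\ell^2n\le\ell^2+N/4\le N/2$.

Let $\rho(u)=(|u|+1/N)\log(1+N|u|)-|u|$, so that $\rho''(u)=1/(|u|+1/N)$. For a center $c$, let $\Psi(s)=\sum_j\rho(s_j-c_j)$, with Bregman divergence

$$\mathscr B(s',s)=\Psi(s')-\Psi(s)-\langle\nabla\Psi(s),s'-s\rangle.$$

Given $c$ and $s$, Lemma 3 computes a *bonus* $b\in\mathbb R^N$ such that, with $\omega_j=|s_j-c_j|+b_j$,

$$b_j\ge\frac1N,\qquad\|b\|_1\le2\beta d+1,\qquad\beta z_j^2\le b_j\omega_j\sum_l\frac{z_l^2}{\omega_l}\quad(z\in V,\ j\in[N]).\tag{5}$$

Let $\varphi(\xi)=N^{-1}e^\xi\,\mathbb I_{\{0\le\xi\le L\}}$, which is a probability density. Define the kernel and the gradient estimate by

$$K_i(y)=\int_0^1\frac\theta{b_i}\,\varphi\Big(\frac{y-c_i-\theta(s_i-c_i)}{b_i}\Big)d\theta,\qquad g_i=\big[K_i(P_i)-\mu K_i(1-P_i)\big]\mathbb I_{\{Lb_i\le1/4\}}.\tag{6}$$

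**Algorithm 2** One run, with parameters $(B,\gamma,\mu)$

1. Divide the first $\ell^2n$ training positions into $\ell$ *attempts*. Each attempt has $\ell$ *stages* of $n$ steps.
2. Set $c=0$ at the start of each attempt, and $s=0$ at the start of each stage.
3. At step $k$, first record the candidate $t^k=\min\{(c+s)/2+Lb,\ 1/2\}$, taken coordinatewise.
4. Then read $i=i_k$ and $P_i$. If $g_i\ne0$, *update* $s$ to a maximizer of $\eta g_is_i'-\mathscr B(s',s)$ over $s'\in\mathscr K$, to the accuracy in Lemma 2.
5. At the end of a stage, replace $c$ by the average of the $n$ candidates of that stage.
6. If an attempt is about to exceed $100AB\ell n/N$ updates, skip its remaining steps.

The bonus and the candidate are recomputed only when $c$ or $s$ changes. Candidates need not lie in $V$.

### FDP control and power

**Theorem 1.** *`LinFDR` runs in time $N\cdot\mathrm{poly}(d,1/\alpha,1/\varepsilon,\ell)$.*

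*(a) Under (A1), $\mathrm{FDR}\le\alpha$ and $\mathbb P(\mathrm{FDP}>\alpha)\le\delta$.*

*(b) Assume (A2). Let $t^*\in\mathscr T_V$ satisfy $\bar M(t^*)\le(1-\varepsilon)\alpha R$, where $R=\bar D(t^*)>0$. Put $\kappa=1\vee\frac{\|t^*\|_1}{\alpha R}$. If*

$$R\ge16H^4\,\frac{\kappa\,d\,\ell^4}{\alpha\varepsilon^2},\tag{7}$$

*then `LinFDR` makes at least $(1-\varepsilon)R$ discoveries with probability at least $1-\delta$.*

In a two-groups model whose conditional null probability is at least $\pi_{\min}$, we have $\kappa\le1/\pi_{\min}$. In every case $\kappa\le1/\alpha$, by (2). So under (A2), with probability at least $1-\delta$, the number of discoveries is at least

$$(1-\varepsilon)\,\mathrm{OPT}\big(\mathscr T_V,(1-\varepsilon)\alpha\big)-O\Big(\frac{d\,\ell^4}{\alpha^2\varepsilon^2}\Big).\tag{8}$$

**Corollary 1.** *Assume (A2) and $\mathbf x_i\in[0,1]^p$. Let $\mathscr T$ consist of the thresholds that are sums of any number of terms $we^{Q(\mathbf x)}$. Here $w\ge0$, and $Q$ is a quadratic polynomial in at most $r$ covariates with $|Q|\le S$ on the cube. For a suitable $V$ with $d\le\big(p\cdot O(S+\log\frac1\varepsilon)\big)^r$, `LinFDR` run with $\varepsilon/2$ satisfies (8) with $\mathscr T$ in place of $\mathscr T_V$.*

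### Statistical and computational limits

**Theorem 2.** *There are absolute constants $c,\varepsilon_0,d_0>0$ such that the following holds for $\alpha\le1/4$, $\varepsilon\le\varepsilon_0$ and $d\ge d_0$. For every procedure, there is an instance satisfying (A1) and (A2), with a threshold $t^*\in\mathscr T_V$ for which*

$$\bar M(t^*)=(1-\varepsilon)\alpha R,\qquad\kappa=2,\qquad R=\bar D(t^*)\ge\frac{cd}{\alpha\varepsilon^2}.$$

*On this instance, the probability that the procedure has $\mathrm{FDP}\le\alpha$ and makes at least $R/2$ discoveries is below $1/4$.*

The computational limits rest on the following assumption. It goes back to [19, 21]; see [22, 23] for evidence.

**Sparse LPN assumption.** Let $v\in\{\pm1\}^n$ be a uniformly random secret. A *planted* sample is a uniformly random $k$-subset $S\subseteq[n]$ with the label $\prod_{j\in S}v_j$, flipped with probability $1/4$. A *noise* sample has an independent uniform label. For every $C$ and all sufficiently large constant $k$, every polynomial-time algorithm has advantage $o(1)$ in distinguishing $n^C$ planted samples from $n^C$ noise samples.

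Fix $\alpha\le1/4$. For a continuous link $\psi:I\to[0,1/2]$ on a nondegenerate interval $I$, let $\mathscr T_\psi$ consist of the thresholds $\psi(\mathbf a^T\mathbf x_i+b)$ whose arguments all lie in $I$.

We call $\mathscr T_\psi$ *intractable* over a family of models if, for every integer $C\ge1$, there is an $\varepsilon>0$ with the following property. For every polynomial-time procedure, the family contains a sequence of models with $p\to\infty$ and $N=p^C$ along which

$$\mathbb P\big(\mathrm{OPT}(\mathscr T_\psi,(1-\varepsilon)\alpha)\ge\varepsilon N\big)\to1,\tag{9}$$

$$\mathbb P\big(\mathrm{FDP}\le\alpha\text{ and there are at least }\log N\text{ discoveries}\big)\to0.\tag{10}$$

**Theorem 3.** *Suppose the sparse LPN assumption holds.*

*(a) $\mathscr T_\psi$ is intractable over monotone two-groups models if and only if $\psi$ is not a polynomial.*

*(b) Let $\psi=\exp$ on $(-\infty,-\log2]$. For every $C$ there is an $\varepsilon>0$ with the following property. Suppose a polynomial-time procedure has $\mathrm{FDR}\le\alpha$ in all monotone two-groups models. Then, along some sequence of such models with $N=p^C$ that satisfies (9), it makes no discovery with probability at least $1-2\alpha$. With probability tending to one, one fixed threshold in $\mathscr T_\psi$ rejects exactly the hypotheses whose posterior null probability is at most $\alpha$. This threshold is also a single Gaussian bump.*

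*(c) The identity link is intractable over general two-groups models.*

## References

1. Zhang, M. J., Xia, F. & Zou, J. AdaFDR: a fast, powerful and covariate-adaptive approach to multiple hypothesis testing. Preprint (2018).
2. Benjamini, Y. & Hochberg, Y. Controlling the false discovery rate. *J. R. Stat. Soc. B* **57** (1995).
3. Ignatiadis, N., Klaus, B., Zaugg, J. B. & Huber, W. Data-driven hypothesis weighting increases detection power in genome-scale multiple testing. *Nat. Methods* **13** (2016).
4. Ignatiadis, N. & Huber, W. Covariate powered cross-weighted multiple testing. *J. R. Stat. Soc. B* **83** (2021).
5. Lei, L. & Fithian, W. AdaPT: an interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B* **80** (2018).
6. Li, A. & Barber, R. F. Multiple testing with the structure-adaptive Benjamini-Hochberg algorithm. *J. R. Stat. Soc. B* **81** (2019).
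7. Xia, F., Zhang, M. J., Zou, J. & Tse, D. NeuralFDR: learning discovery thresholds from hypothesis features. *NeurIPS* (2017).
8. Kim, S. & Park, J. Learning sparse covariate adjustments for fast and interpretable multiple testing. arXiv:2612.21098 (2026).
9. Roquain, E. & van de Wiel, M. A. Optimal weighting for false discovery rate control. *Electron. J. Stat.* **3** (2009).
10. Durand, G. Adaptive p-value weighting with power optimality. *Electron. J. Stat.* **13** (2019).
11. Cao, H., Chen, J. & Zhang, X. Optimal false discovery rate control for large scale multiple testing with auxiliary information. *Ann. Stat.* **50** (2022).
12. Marandon, A., Lei, L., Mary, D. & Roquain, E. Adaptive novelty detection with false discovery rate guarantee. *Ann. Stat.* **52** (2024).
13. Dobriban, E. Weighted mining of massive collections of p-values by convex optimization. *Inf. Inference* **7** (2018).
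14. Barber, R. F. & Candès, E. J. Controlling the false discovery rate via knockoffs. *Ann. Stat.* **43** (2015).
15. Katsevich, E. & Ramdas, A. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Stat.* **48** (2020).
16. Bubeck, S., Eldan, R. & Lee, Y. T. Kernel-based methods for bandit convex optimization. *J. ACM* **68** (2021).
17. Ghai, U., Hazan, E. & Singer, Y. Exponentiated gradient meets gradient descent. *ALT* (2020).
18. Cohen, M. B. & Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC* (2015).
19. Feige, U. Relations between average case complexity and approximation complexity. *STOC* (2002).
20. Daniely, A. Complexity theoretic limitations on learning halfspaces. *STOC* (2016).
21. Alekhnovich, M. More on average case vs approximation complexity. *FOCS* (2003).
22. Kothari, P. K., Mori, R., O'Donnell, R. & Witmer, D. Sum of squares lower bounds for refuting any CSP. *STOC* (2017).
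23. Bangachev, K., Bresler, G., Tiegel, S. & Vaikuntanathan, V. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512 (2024).
24. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **58** (1963).
25. Bubeck, S. Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.* **8** (2015).

# Supplemental Materials

## 1 Proofs and Auxiliary Lemmas

### 1.1 Proof of Theorem 1

*Proof.* We use one concentration bound repeatedly. Let $X$ be a sum of independent $[0,1]$-valued variables, or the sum of a sample drawn without replacement from numbers in $[0,1]$. For $a\in(0,1]$,

$$\mathbb P\big(|X-\mathbb EX|>a\,\mathbb EX+2\ell/a\big)\le2e^{-\ell}.\tag{11}$$

For independent variables this follows from Bernstein's inequality and $\sqrt{2\ell\,\mathbb EX}\le a\,\mathbb EX+\ell/(2a)$. The other case follows because the moment generating function without replacement is at most that with replacement [24, Theorem 4].

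By (3), $1/\gamma\le N$, and crude counting gives $|\mathscr L|\le N^8$. Every union bound below involves $N^{O(1)}$ events of probability $O(2^{-\ell})$, with absolute implied constants. We take $H$ large enough that their total probability, for one testing set, is at most $\alpha\varepsilon\delta/8$.

**Step 1: error control and running time.**

Condition on the ordering, the labels, the alternative p-values and the training p-values. This fixes $\mathscr L$. Let $a=\varepsilon/8$. For a null $i$ in the testing set, the events $\{P_i\le t_i\}$ and $\{P_i>1-t_i\}$ are disjoint, and the first is no more likely than the second. Hence, for each $t\in\mathscr L$,

$$\mathbb E\big[(1+a)^{\mathrm{FD}_{\rm test}(t)}(1-a)^{\widehat{\mathrm{FD}}_{\rm test}(t)}\big]\le1.$$

Apply Markov's inequality and a union bound, and use $\log(1+a)\ge\frac a{1+a}$ and $-\log(1-a)\le\frac a{1-a}$. Except with probability $\alpha\varepsilon\delta/8$, every $t\in\mathscr L$ satisfies

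$$\mathrm{FD}_{\rm test}(t)\le\frac{1+a}{1-a}\Big(\widehat{\mathrm{FD}}_{\rm test}(t)+\frac\ell a\Big)\le\frac{\widehat{\mathrm{FD}}_{\rm test}(t)+8\ell/\varepsilon}{1-\varepsilon/4}.$$

By (4), the FDP on this testing set is then at most $(1-\varepsilon/4)\alpha$. The overall FDP is at most the larger of the FDPs on the two halves. Thus $\mathbb P(\mathrm{FDP}>(1-\varepsilon/4)\alpha)\le\alpha\varepsilon\delta/4$, which gives both claims in (a).

There are $\mathrm{poly}(1/\alpha,1/\varepsilon,\ell)$ runs. Since $n\le2H^2NL^2d/(\gamma^2B)$, each attempt makes $O(Ad\ell^3/\gamma^2)$ updates. By Lemmas 2 and 3, an update or a change of center costs $N\cdot\mathrm{poly}(d,\ell)$. Any other step costs $O(1)$, because the integral in (6) is elementary. The number of distinct thresholds in $\mathscr L$ is therefore $\mathrm{poly}(d,1/\alpha,1/\varepsilon,\ell)$, and each is evaluated in time $O(N)$.

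**Step 2: set up the analysis of one run.**

For (b), take the powers of two that satisfy

$$\kappa\alpha R\le B<2\kappa\alpha R,\qquad\frac\varepsilon{2H\kappa}<\gamma\le\frac\varepsilon{H\kappa}.$$

This pair is admissible by (7), since $\kappa\alpha R\le N/2$ and $\kappa\le1/\alpha$. Put $\Delta=\gamma AB$ and $m=(1-\varepsilon)\alpha R$. Then

$$t^*\in\mathscr K,\qquad m\le B,\qquad2R\le AB,\qquad HA\le\Delta\le\frac{4\varepsilon R}H,\qquad L\|b\|_1\le\frac{3\gamma B}H.\tag{12}$$

Every candidate satisfies $\|t\|_1\le(\|c\|_1+B)/2+B/2$. By induction over the stages, all centers and candidates have $\ell_1$ norm at most $2B$.

Fix $\mu$ in the grid, and let $G_i=F_i-\mu M_i$. This function is concave and maps $[0,1/2]$ into $[-A/2,1]$.

Let $\mathscr F_k$ be generated by $(i_j,P_{i_j})_{j<k}$, and let $U_k=[N]\setminus\{i_j:j<k\}$. The candidate $t^k$ is $\mathscr F_k$-measurable. Given $\mathscr F_k$, the index $i_k$ is uniform on $U_k$, and the unread p-values keep their original laws. Define

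$$D_k(t)=\frac N{|U_k|}\sum_{i\in U_k}F_i(t_i),\qquad M^{(k)}(t)=\frac N{|U_k|}\sum_{i\in U_k}M_i(t_i),$$

$$\mathrm{gap}_k(t)=\frac N{|U_k|}\sum_{i\in U_k}\big[G_i(t^*_i)-G_i(t_i)\big].$$

Throughout training $|U_k|\ge N/2$. Hence $D_k(t^*)\le2R$, and $M^{(k)}(t)\le4B$ for every candidate $t$.

If $t$ is an $\mathscr F_j$-measurable threshold, then $(\mathrm{gap}_k(t))_{k\ge j}$ is a martingale. Its summands lie in $[-A,A]$, so its increments are at most $4A\le\Delta$ in absolute value.

**Step 3: each attempt succeeds with probability at least $3/5$.**

Condition on the history before an attempt, and ignore the cap on updates for now. Let $\sigma$ be the first step $k$ of the attempt at which $\mathrm{gap}_k(t)\le\Delta$, either for $t=0$ or for some candidate $t^j$ of this attempt with $j\le k$. Set $\sigma=\infty$ if there is no such step. Note that $\{\sigma>k\}\in\mathscr F_k$.

For each such $t$, the process $\mathrm{gap}_k(t)\,\mathbb I_{\{\sigma>k\}}$ is a nonnegative supermartingale from the step at which $t$ appears. Indeed, on $\{\sigma>k\}$ we have $\mathrm{gap}_k(t)>\Delta$, and therefore $\mathrm{gap}_{k+1}(t)\ge0$.

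Average Lemma 1 over $i\in U_k$, multiply by $N$, and apply Lemma 2. With $s$ and $s'$ the iterates before and after step $k$, this gives

$$\mathrm{gap}_k(t^k)-\tfrac12\mathrm{gap}_k(c)\le\frac N\eta\,\mathbb E\big[\mathscr B(t^*,s)-\mathscr B(t^*,s')\mid\mathscr F_k\big]+26AL\|b\|_1+2.\tag{13}$$

By (12), the last two terms total at most $79\Delta/H$.

Multiply (13) by $\mathbb I_{\{\sigma>k\}}$, take expectations, and average over one stage. The Bregman terms telescope to at most $\mathscr B(t^*,0)$. Since $|\rho'|\le L$ on $[-1/2,1/2]$, we have $\mathscr B(t^*,0)\le2LB$. These terms therefore contribute at most $2NLB/(n\eta)\le24\Delta/H$. Define

$$a_r=\frac1n\sum_{k\in\text{stage }r}\mathbb E\big[\mathrm{gap}_k(t^k)\,\mathbb I_{\{\sigma>k\}}\big],\qquad a_0=2R.$$

For $k$ in stage $r$, we claim that $\mathbb E[\mathrm{gap}_k(c)\mathbb I_{\{\sigma>k\}}]\le a_{r-1}$. For $r=1$ this holds because $c=0$. For $r>1$, the center is the average of the previous stage's candidates, so it follows from the convexity of $\mathrm{gap}_k$ and the supermartingale property. Hence

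$$a_r\le\tfrac12a_{r-1}+103\Delta/H,\qquad\text{and so}\qquad a_\ell\le2^{1-\ell}R+206\Delta/H\le\Delta/5.$$

On the other hand, $a_\ell\ge\Delta\,\mathbb P(\sigma=\infty)$. Thus $\mathbb P(\sigma=\infty)\le1/5$.

We now restore the cap. On $\{\sigma>k\}$ the gap of $t^k$ is positive, so

$$D_k(t^k)\le D_k(t^*)+\mu M^{(k)}(t^k)\le5AB.$$

By Lemma 1, the conditional probability of an update at such a step is at most $20AB/N$. By Markov's inequality, the updates before $\sigma$ exceed the cap with probability at most $1/5$. So, with probability at least $3/5$, $\sigma$ is finite and all candidates up to step $\sigma$ are recorded.

All $\ell$ attempts fail with probability at most $(2/5)^\ell$. We may therefore assume that for every $\mu$ in the grid there is a step $k$, and a $t\in\mathscr L_{B,\gamma}$ available at that step, with $\mathrm{gap}_k(t)\le\Delta$.

**Step 4: transfer to the testing set.**

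Let $D^\circ(t)=2\sum_{i\in\rm test}F_i(t_i)$ and $M^\circ(t)=2\sum_{i\in\rm test}M_i(t_i)$. Given $\mathscr F_k$, the testing set is a uniformly random subset of $U_k$ of size $N/2$. Also, $U_k$ is a uniformly random subset of $[N]$.

Apply (11) with $a=\gamma$, and note that $4\ell/\gamma\le\gamma B$. By a union bound, we may assume that for all $\mu$, all $k$ and all $t$ available at step $k$,

$$D^\circ(t)\ge(1-\gamma)D_k(t)-\gamma B,\qquad M^\circ(t)\le M^{(k)}(t)+5\gamma B,$$

$$D_k(t^*)\ge R-\Delta,\qquad M^{(k)}(t^*)\le m+2\gamma B.$$

For the $k$ and $t$ found in Step 3, we have $D_k(t)\ge z$, where

$$z=\mu M^{(k)}(t)+D_k(t^*)-\mu M^{(k)}(t^*)-\Delta\le5AB.$$

Hence $D^\circ(t)\ge z-6\Delta$, and therefore

$$D^\circ(t)-\mu\big(M^\circ(t)-m\big)\ge R-15\Delta.\tag{14}$$

**Step 5: pass from the Lagrangian to the constraint.**

For any $\mu\in[0,A]$, apply (14) at the next grid point at or above $\mu$. This loses at most $\gamma Am\le\Delta$. For $\mu>A$, the threshold $0$ gives the value $\mu m\ge R$. Consequently

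$$\min_{\mu\ge0}\ \max_{t\in\mathscr L_{B,\gamma}}\big[D^\circ(t)-\mu(M^\circ(t)-m)\big]\ge R-16\Delta.$$

By linear programming duality, some probability vector on $\mathscr L_{B,\gamma}$ has average $D^\circ$ at least $R-16\Delta$ and average $M^\circ$ at most $m$. A vertex solution is supported on at most two thresholds.

Round its weights to multiples of $\gamma$, in favor of the threshold with the larger $D^\circ$. Since $0\le M^\circ\le4B$, the average $M^\circ$ grows by at most $4\gamma B=2\alpha\Delta$. Now $D^\circ$ is concave, $M^\circ$ is convex, and $16\Delta\le\varepsilon R/20$. So the corresponding mixture $\bar t\in\mathscr L$ satisfies

$$D^\circ(\bar t)\ge(1-\varepsilon/20)R,\qquad M^\circ(\bar t)\le(1-19\varepsilon/20)\alpha R.$$

The threshold $\bar t$ does not depend on the testing p-values. Apply (11) with $a=\varepsilon/20$, and note that $96\ell/\varepsilon\le\varepsilon\alpha R/20$ by (7). Outside an event of probability $4e^{-\ell}$,

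$$2\,\mathrm D_{\rm test}(\bar t)\ge(1-3\varepsilon/20)R,\qquad2\big(\widehat{\mathrm{FD}}_{\rm test}(\bar t)+8\ell/\varepsilon\big)\le(1-17\varepsilon/20)\alpha R.$$

Thus $\bar t$ satisfies (4), and this testing set yields at least $(1-\varepsilon)R/2$ discoveries. The reversed ordering is also uniform, so the same holds for the other half. The total failure probability is below $\delta$. □

### 1.2 Proof of Corollary 1

*Proof.* On $[-S,S]$, the Taylor polynomial of $\exp$ of degree $J=O(S+\log\frac1\varepsilon)$ has relative error at most $\varepsilon/8$. Let $V$ be spanned by the monomials of degree at most $2J$ that involve at most $r$ covariates.

Given $t\in\mathscr T$, replace each exponential by this polynomial and divide by $1+\varepsilon/8$. All terms are nonnegative, so the result $t'\in V$ satisfies $(1-\varepsilon/4)t\le t'\le t$. Then $\bar M(t')\le\bar M(t)$, and $\bar D(t')\ge(1-\varepsilon/4)\bar D(t)$ by concavity. Hence

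$$\mathrm{OPT}(\mathscr T_V,(1-\varepsilon/2)\alpha)\ge(1-\varepsilon/4)\,\mathrm{OPT}(\mathscr T,(1-\varepsilon)\alpha).$$

Now apply (8) with $\varepsilon/2$. □

### 1.3 Proof of Theorem 2

*Proof.* **Step 1: the instances.** Take $d$ groups of $m=\lfloor c_0/(\alpha\varepsilon^2)\rfloor$ hypotheses each, where $c_0\le1$ is a small constant. Choose $\varepsilon_0\le1/34$ so that $m\ge1$. Let $V$ be spanned by the group indicators.

Each group has a sign $\zeta$. Its hypotheses are independent, and each is null with probability $\pi_\zeta$, where $\pi_+=(1-\varepsilon)/2$ and $\pi_-=(1+17\varepsilon)/2$. With $\tau=\alpha/2$, the marginal p-value density is

$$f_\zeta=\frac1{4\tau}\ \text{ on }[0,\tau],\qquad f_\zeta=\frac{3/4-\pi_\zeta\tau}{1-2\tau}\ \text{ on }(\tau,1-\tau],\qquad f_\zeta=\pi_\zeta\ \text{ on }(1-\tau,1].$$

This density is nonincreasing. It arises from uniform nulls and the alternative density $(f_\zeta-\pi_\zeta)/(1-\pi_\zeta)$.

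Let $t^*$ equal $\tau$ on the plus groups and $0$ elsewhere. If at least $d/3$ groups are plus, then $R\ge md/12$, $\bar M(t^*)=(1-\varepsilon)\alpha R$ and $\kappa=2$.

**Step 2: most signs cannot be learned.** Draw the signs independently and uniformly. Direct calculation gives $\chi^2(f_+\|f_-)=O(\alpha\varepsilon^2)$. By Pinsker's inequality, for small $c_0$ the two laws of a group's p-values are within $1/2000$ in total variation.

Call a group *resolved* if its posterior probability $q$ of being plus exceeds $2/3$. Since $\mathbb E|2q-1|$ equals the total variation distance, a group is resolved with probability at most $3/2000$. So, with probability at least $0.9$, at most $d/48$ groups are resolved.

**Step 3: any large rejection set fails.** Condition on such data and on the procedure's randomness. The signs remain independent. Suppose the rejection set $\mathscr R$ has size at least $md/24$. Then at least half of it lies in unresolved groups.

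Given the signs as well, the hypotheses are independently null with probabilities $\pi_\zeta/f_\zeta(P_i)\ge2\alpha\pi_\zeta$. So the number of false discoveries stochastically dominates a sum $X$, over $\mathscr R$, of conditionally independent Bernoulli$(2\alpha\pi_\zeta)$ variables. Averaging over the signs,

$$\mathbb EX\ge\alpha|\mathscr R|\big(1-\varepsilon+18\varepsilon\cdot\tfrac13\cdot\tfrac12\big)=(1+2\varepsilon)\alpha|\mathscr R|,$$

$$\operatorname{Var}X\le2\alpha|\mathscr R|+81\alpha^2\varepsilon^2m|\mathscr R|\le83\alpha|\mathscr R|.$$

Chebyshev's inequality gives $\mathbb P(X\le\alpha|\mathscr R|)\le1000/(c_0d)$, which is at most $0.1$ for large $d_0$.

Overall, the procedure has $\mathrm{FDP}\le\alpha$ and at least $md/24$ discoveries with probability at most $0.2$. At least $d/3$ groups are plus with probability at least $0.9$. So some such sign vector has success probability at most $2/9<1/4$. □

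### 1.4 Proof of Theorem 3

*Proof.* **Step 1: the reduction.** Fix $C$, and take an odd $k$ for which the assumption holds with $n^{C+1}$ samples. Given a sample, place independent random signs on its set $S$ to obtain $\mathbf x\in\{0,\pm1\}^n$. Multiply the label by these signs to obtain $\zeta$.

Then $\mathbf x$ is a uniformly random $k$-sparse sign vector. The number of its nonzero coordinates that disagree with $v$ is $W=(k-v^T\mathbf x)/2$. This is an affine function of $\mathbf x$ with a Binomial$(k,1/2)$ law. For planted samples, $\mathbb E[\zeta\mid\mathbf x]=(-1)^W/2$. For noise samples, $\zeta$ is uniform and independent of $\mathbf x$.

In each part below, we turn the samples into i.i.d. triples $(\mathbf x_i,h_i,P_i)$ without using $v$. The procedure sees only the pairs $(\mathbf x_i,P_i)$. We arrange that, for noise samples, every hypothesis has posterior null probability at least some constant $\alpha'>\alpha$. The labels are independent given the data, so Hoeffding's inequality gives (10) for noise samples.

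The reduction generates the $h_i$, so it can check the event in (10). By the assumption, (10) then holds for planted samples on average over $v$, and hence along some sequence of secrets. It remains to give the constructions and to verify (9).

Let $\pi^*=2\alpha/(1+\alpha)\le2/5$. This is the solution of $\pi^*/(2-\pi^*)=\alpha$.

**Step 2: proof of (a).** Suppose $\psi$ is a polynomial of degree $r$. Then $\mathscr T_\psi\subseteq\mathscr T_V$ with $d\le(p+1)^r$. For $C=r+1$ and any $\varepsilon$, Theorem 1 with $\delta=1/4$ shows that (9) and (10) cannot both hold for `LinFDR`.

Now suppose $\psi$ is not a polynomial. A continuous function whose $k$th differences all vanish is a polynomial, as one sees by mollifying it. So there are $a,b$ such that $b+aj\in I$ for $0\le j\le k$, and

$$\sum_{j=0}^k(-1)^j\binom kj\psi(b+aj)\ne0.$$

Let $t^*=\psi(b+aW)\in\mathscr T_\psi$. Replacing $\zeta$ by $-\zeta$ if necessary, planted samples satisfy $\mathbb E[\zeta t^*]=\vartheta\,\mathbb E[t^*]>0$ for a constant $\vartheta\in(0,1/2]$.

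Choose $\pi_0$ with $\pi_0(1-\vartheta/2)<\pi^*<\pi_0$. Make each hypothesis null with probability $\pi_0(1-\zeta/2)$, and draw alternative p-values uniformly from $[0,1/2]$. For noise samples, every posterior null probability is at least $\pi_0/(2-\pi_0)>\alpha$.

For planted samples, put $\pi'=\pi_0(1-\vartheta/2)$. The law of large numbers gives

$$\bar M(t^*)/N\to\pi'\,\mathbb E[t^*],\qquad\bar D(t^*)/N\to(2-\pi')\,\mathbb E[t^*].$$

The ratio of these limits is below $\alpha$, so (9) holds for small $\varepsilon$.

**Step 3: proof of (c).** Make each hypothesis null with a constant probability $\pi_0$. Draw alternative p-values from the density $2[1+\zeta\cos(2\pi(k+1)y)]$ on $[0,1/2]$. For noise samples the cosine averages out, so every posterior null probability is again at least $\pi_0/(2-\pi_0)$.

For planted samples, take the affine threshold $t^*=(2W+1)/(4(k+1))$. It has mean $1/4$, and $\sin(2\pi(k+1)t^*)=(-1)^W$. Therefore

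$$\frac{\bar M(t^*)}N\to\frac{\pi_0}4,\qquad\frac{\bar D(t^*)}N\to\frac{2-\pi_0}4+\frac{1-\pi_0}{2\pi(k+1)}.$$

For $\pi_0$ slightly above $\pi^*$, the ratio is below $\alpha$ while $\pi_0/(2-\pi_0)>\alpha$.

**Step 4: proof of (b).** Choose a constant $m$ with $(3/2)^m\ge4/\alpha$. A covariate now consists of $m$ blocks, each a $(k+1)$-sparse sign vector in $\mathbb R^n$, so $p=mn$.

Make each hypothesis null with probability $\pi_0$, and give nulls independent uniform blocks. For an alternative, draw the p-value uniformly from $[0,1/2]$. Build each of its blocks from a fresh sample, by taking $\zeta\mathbf x$ and adding a random sign at a uniformly random unused coordinate.

For noise samples these blocks are uniform. For planted samples, $\zeta\mathbf x$ has density $1+(-1)^W/2$ relative to the uniform law, because $k$ is odd. Now average over which coordinate was added. A block with $j$ disagreements then has likelihood ratio

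$$1+\frac{(-1)^j}2\Big(1-\frac{2j}{k+1}\Big).$$

This equals $3/2$ for $j=0$, and is at most $3/2-1/(k+1)$ for $1\le j\le k+1$.

Let $W$ now be the total number of disagreements over all blocks. It is still affine in the covariate. Choose $\pi_0$ so that the posterior null probability on $\{W=0,\ P\le1/2\}$ is $(1-2\varepsilon)\alpha$. Everywhere else, the posterior null odds are larger by at least a fixed factor above one. So for small $\varepsilon\le1/4$, this is exactly the region where the posterior null probability is at most $\alpha$.

The threshold $t^*=\frac12\exp(-2W\log N)$ lies in $\mathscr T_{\exp}$. It rejects this region and, with probability $1-O(1/N)$, nothing else. Since $\mathbb P(W=0)\ge2^{-m(k+1)}$, (9) holds for small $\varepsilon$. Also, $\|\mathbf x-(v,\dots,v)\|_2^2=\text{const}+4W$, so $t^*$ is a Gaussian bump.

For noise samples, all posterior null odds are at least $(3/2)^m\alpha/2\ge2$. Hence

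$$\alpha\ge\mathrm{FDR}\ge\tfrac23\,\mathbb P(\text{some discovery}).$$

By the assumption, for planted samples the probability of any discovery is at most $3\alpha/2+o(1)$ on average over $v$. It is therefore at most $2\alpha$ along some sequence of secrets. □

### 1.5 Lemma 1 with proof

**Lemma 1.** *(One hypothesis) Assume (A2), and drop the index $i$. Let $c,s,t^*\in[0,1/2]$, $b>0$ and $\mu\in[0,A]$. Put $t=\min\{(c+s)/2+Lb,1/2\}$ and $G=F-\mu M$, and define $g$ by (6). Then $|g|\le3A/(|s-c|+b)$, $\mathbb P(g\ne0)\le4F(t)$, and*

$$\frac{G(t^*)+G(c)}2-G(t)\le\mathbb E\big[g\,(t^*-s)-b|g|\big]+13ALb+\frac1N.\tag{15}$$

*Proof.* If $Lb>1/4$, then $g=0$ and the left side of (15) is at most $1+A/2\le13ALb$. So assume $Lb\le1/4$.

Since $\varphi$ is a density bounded by $2$, we have $bK\le2$ and $|s-c|K\le1$. This gives the bound on $|g|$. The kernel vanishes above $\max(c,s)+Lb$, which is at most $2t$. So $\mathbb P(g\ne0)\le F(2t)+M(2t)\le4F(t)$.

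Let $\theta\sim\mathrm{Unif}[0,1]$ and $\xi\sim\varphi$ be independent, and put

$$Y=c+\theta(s-c)+b\xi,\qquad Y^*=c+\theta(t^*-c)+b\xi.$$

Both lie in $[0,3/4]$, where $M$ has slope at most $4$ by (2). By the definition of $K$,

$$\mathbb Eg=\mathbb E\big[\theta\,(f(Y)-\mu f(1-Y))\big],\qquad\mathbb E|g|\le\mathbb Ef(Y)+4A.$$

The quantity $f(Y)-\mu f(1-Y)$ is a supergradient of $G$ at $Y$, and $Y^*-Y=\theta(t^*-s)$. Using concavity twice,

$$\mathbb EG(Y)+(t^*-s)\,\mathbb Eg\ \ge\ \mathbb EG(Y^*)\ \ge\ \frac{G(t^*)+G(c)}2-4ALb.\tag{16}$$

Next, for $y\in[0,1/2]$, integration by parts and $e^L=N+1$ give

$$b\,\mathbb Ef(y+b\xi)+\mathbb EF(y+b\xi)=\frac{e^LF(y+Lb)-F(y)}N\le F(y+Lb)+\frac1N.$$

Substitute $y=c+\theta(s-c)$ and apply Jensen's inequality. Since $f\le2$ on $[1/2,1)$, we obtain

$$\mathbb EF(Y)+b\,\mathbb E|g|\le F\Big(\frac{c+s}2+Lb\Big)+4Ab+\frac1N\le F(t)+2Lb+4Ab+\frac1N.$$

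Also, $\mathbb EM(Y)\ge M(\frac{c+s}2)\ge M(t)-4Lb$. Since $A\ge2$ and $L\ge1$, these two bounds give

$$\mathbb EG(Y)+b\,\mathbb E|g|\le G(t)+9ALb+1/N.$$

Combining this with (16) proves (15). □

### 1.6 Lemma 2 with proof

**Lemma 2.** *(One update) Let $s\in\mathscr K$, let $b$ satisfy (5), and let $|g|\le3A/\omega_i$. In time $N\cdot\mathrm{poly}(d,\ell)$ one can find $s'\in\mathscr K$ such that*

$$\langle\eta g\,e_i-\nabla\Psi(s')+\nabla\Psi(s),\ y-s'\rangle\le\eta/N\quad\text{for all }y\in\mathscr K,\tag{17}$$

*where $e_i$ is the $i$th unit vector. If $g=0$, one may take $s'=s$. For any such $s'$ and any $t^*\in\mathscr K$,*

$$g\,(t_i^*-s_i)-b_i|g|\le\frac{\mathscr B(t^*,s)-\mathscr B(t^*,s')}\eta+\frac1N.$$

*Proof.* Put $z=s'-s\in V$. Take $y=t^*$ in (17), and use the identity

$$\langle\nabla\Psi(s')-\nabla\Psi(s),t^*-s'\rangle=\mathscr B(t^*,s)-\mathscr B(t^*,s')-\mathscr B(s',s).$$

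It then suffices to show that

$$\eta gz_i-\mathscr B(s+z,s)\le\eta b_i|g|.\tag{18}$$

Let $r^2=\sum_jz_j^2/\omega_j$. By (5) and $b_j\le\omega_j$, we have $|z_j|\le r\omega_j/\sqrt\beta$ for every $j$. Taylor's formula and $|s_j-c_j|+1/N\le\omega_j$ give

$$\mathscr B(s+z,s)\ge\sum_j\frac{z_j^2}{2(\omega_j+|z_j|)}.$$

Hence $\mathscr B(s+z,s)\ge r^2/4$ for every $z\in V$ with $r\le\sqrt\beta$. By convexity along rays, $\mathscr B(s+z,s)\ge r\sqrt\beta/4$ when $r\ge\sqrt\beta$.

By (5) again, $\eta gz_i\le ar$, where

$$a=\eta|g|\sqrt{b_i\omega_i/\beta}\le3A\eta/\sqrt\beta=\sqrt\beta/4.$$

So the left side of (18) is nonpositive when $r\ge\sqrt\beta$. Otherwise it is at most $ar-r^2/4\le a^2\le\eta b_i|g|/4$. This proves (18).

For the computation, use orthonormal coordinates on $V$. The polytope $\mathscr K$ has diameter at most $\sqrt N$. It contains the ball of radius $1/(2N)$ around the constant threshold $1/(2N)$. The concave objective $\eta gs_i'-\mathscr B(s',s)$ has range $N^{O(1)}$ on $\mathscr K$, and its Hessian has norm at most $N$.

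The ellipsoid method therefore finds a $\nu$-optimal point in $O(d^2\log(N/\nu))$ iterations [25, Section 2.2], each costing $O(Nd)$. If (17) failed at $y$, moving toward $y$ would gain at least $\min\{\eta/(2N),\eta^2/(2N^4)\}$. By (3), $\eta\ge\alpha/24$, so an accuracy $\nu=(\alpha/N)^{O(1)}$ ensures (17). □

### 1.7 Lemma 3 with proof

**Lemma 3.** *(The bonus) A vector $b$ satisfying (5) can be computed in time $O(Nd^2\log(2+\beta N))$.*

*Proof.* Let $\phi_1,\dots,\phi_N\in\mathbb R^d$ be the rows of a basis matrix of $V$. For a positive vector $\omega$, define

$$q_j(\omega)=\max_{z\in V\setminus\{0\}}\frac{z_j^2}{\sum_lz_l^2/\omega_l}=\phi_j^T\Big(\sum_l\frac{\phi_l\phi_l^T}{\omega_l}\Big)^{-1}\phi_j.$$

Each $q_j$ is nondecreasing and homogeneous of degree one, and $q_j(\omega)\le\omega_j$. Taking a trace gives $\sum_jq_j(\omega)/\omega_j=d$.

Let $w_j=|s_j-c_j|+1/N$, and let

$$T(\omega)_j=\tfrac12\Big(w_j+\sqrt{w_j^2+4\beta q_j(\omega)}\Big).$$

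This is the positive root of $y(y-w_j)=\beta q_j(\omega)$. The map $T$ is monotone, and $T(\lambda\omega)\le\sqrt\lambda\,T(\omega)$ for $\lambda\ge1$.

Start from $\omega^0=w+\beta$, and set $\omega^{k+1}=T(\omega^k)$. Since $q_j(\omega)\le\omega_j$, we have $\omega^1\le\omega^0$, so the whole sequence is nonincreasing. The inequality $T(\omega^k)\le\omega^k$ says that

$$\beta q_j(\omega^k)\le\omega_j^k(\omega_j^k-w_j).\tag{19}$$

If $\omega^{k-1}\le\lambda\omega^k$, then $\omega^k\le\sqrt\lambda\,\omega^{k+1}$. For $k=1$ we may take $\lambda=1+\beta N$. So after $O(\log(2+\beta N))$ iterations, each costing $O(Nd^2)$, we have $\omega^{k-1}\le2\omega^k$. For this $k$,

$$\sum_j(\omega_j^k-w_j)=\beta\sum_j\frac{q_j(\omega^{k-1})}{\omega_j^k}\le2\beta\sum_j\frac{q_j(\omega^k)}{\omega_j^k}=2\beta d.$$

Set $b_j=\omega_j^k-w_j+1/N$. Then $\omega_j^k=|s_j-c_j|+b_j$, and (5) follows from the last display and (19). □
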